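# Optimal deviation bounds for sparse (group) learning with Lipschitz losses and finite-variance features

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a sparse or group-sparse minimizer of a convex Lipschitz risk, such as the hinge, logistic or quantile risk. No model is assumed for the response, and the features need only have second moments. We construct L1, Slope and Group L1-L2 estimators whose squared L2 error is, with probability $1-\delta$, of order
$$M^2\,\frac{m^*+s^*\log(eG/s^*)}{n}+\sigma^2\,\frac{\log(1/\delta)}{n}.$$
Here $s^*$ of the $G$ groups are active and $m^*$ is their total size. The constant $M^2$ bounds second moments within a group, and $\sigma^2$ is the smaller of $M^2s^*$ and the top eigenvalue of the second moment matrix. A lower bound matches both terms. The main theorem of Dedieu (2019) requires bounded features and multiplies the two logarithms. Our estimators are selected among the solutions of $O(\delta^{-\varepsilon})$ convex programs, for any fixed $\varepsilon>0$. For L1 and Slope under a coordinatewise moment bound alone, polynomially many programs reach the minimax rate at every confidence level.

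## 1 Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of a pair $(x,y)\in\mathbb R^p\times\mathbb R$. Given a convex $L$-Lipschitz loss $f$, the goal is to estimate
$$\beta^*\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\mathcal L(\beta),\qquad \mathcal L(\beta)=\mathbb E\big[f(\langle x,\beta\rangle;y)-f(0;y)\big].$$
The coordinates are partitioned into $G$ groups of sizes $d_1,\dots,d_G$, and $\beta_g$ is the part of $\beta$ in group $g$. The vector $\beta^*$ vanishes outside a set $S^*$ of $s^*\ge1$ groups, of total size $m^*$. We write
$$\ell_j=\log(eG/j),\qquad D^*=m^*+s^*\ell_{s^*},\qquad t=\log(4/\delta),\qquad \delta\in(0,1/2].$$
Ordinary $k^*$-sparsity corresponds to groups of size one, for which $D^*\asymp k^*\log(ep/k^*)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

Dedieu (2019, Theorem 4) penalizes the empirical loss by the L1, Slope or Group L1-L2 norm, over an L1 ball of radius $2\|\beta^*\|_1$. With $\kappa$ a restricted curvature constant, his bounds on $\|\hat\beta-\beta^*\|_2^2$ at confidence $1-\delta$ are of order
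$$\frac{L^2A^2}{\kappa^2}\,\frac{k^*\log(p/k^*)\,t}{n}\qquad\text{and}\qquad\frac{L^2A^2}{\kappa^2}\,\frac{s^*\log(G/s^*)\,t+\gamma m^*}{n}.\tag{1}$$
Here $\gamma m^*$ bounds the total size of the $s^*$ largest groups. The constant $A$ must dominate $\sqrt{k^*}\|Xz\|_2/(\sqrt n\|z\|_1)$ almost surely for all $k^*$-sparse $z$, where $X$ is the design matrix. Taking a basis vector for $z$ shows that the features must be bounded and that $A^2\ge k^*\max_j\mathbb Ex_j^2$.

**What this paper is about:** We determine the optimal form of (1) when the features have only two moments. Theorem 4 and Corollary 1 give
$$\|\hat\beta-\beta^*\|_2^2\lesssim\frac{L^2}{\kappa^2}\,\frac{M^2D^*+\sigma^2t}{n}.\tag{2}$$
The confidence term is additive, and only the sizes of the active groups count. The top eigenvalue of the design multiplies $t$ but not $D^*$. No bound on $\beta^*$ is needed, and the Slope versions adapt to the sparsity. Theorem 5 shows that (2) is minimax and that two moments are necessary.

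The estimators differ from the usual ones in two ways. First, each group receives an extra penalty weight computed from its own columns. Without such weights, L1 and Slope can fail for every tuning (Proposition 1). Second, the program is solved on several subsamples, and one solution is selected on held-out data. Theorem 4 quantifies how the number of programs trades against the error.

**Organization of the paper:** Section 2 reviews earlier results. Section 3 gives the assumptions and the estimators, and Section 4 the upper and lower bounds. Section 5 treats linear regression. The theorems are proved in the appendices.

## 2 Related work

For least squares with Gaussian noise, Bellec, Lecué and Tsybakov (2018) obtained the rate $(k^*/n)\log(p/k^*)$ for Lasso and Slope. Lounici et al. (2011) gave upper and lower bounds under group sparsity.

For Lipschitz losses, Belloni and Chernozhukov (2011) analyzed quantile regression with weights proportional to the column norms, and Abramovich and Grinshtein (2019) analyzed logistic Slope with a fixed design. Alquier, Cottet and Lecué (2019) and Chinot, Lecué and Lerasle (2020) cover general losses and norms, with exponential confidence for sub-Gaussian designs. The latter paper, the closest to ours, also studies minmax median-of-means estimators for heavy-tailed designs and allows outliers, which we do not. Those estimators solve a nonconvex problem, and their error is bounded through a Rademacher complexity of the raw features. No fixed number of moments controls this complexity: in the example of Proposition 1, $\mathbb E\|n^{-1}\sum_i\epsilon_ix_i\|_\infty\gtrsim n$ for random signs $\epsilon_i$.

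Several tractable methods allow heavy-tailed features. Zhu and Zhou (2021) clip the features in generalized linear models with four moments. Merad and Gaïffas (2022) and Zhou et al. (2026) use robust gradient estimates. The last work covers logistic regression with two moments. It is formulated for differentiable losses, takes a sparsity level as input, and has effective sample size $n/\log k^*$.

Aggregating estimators from disjoint subsamples (Minsker, 2015; Hsu and Sabato, 2016) multiplies the squared error by $t$. For sparse means and least squares, Depersin (2020) obtains an additive $t$ under weak moments, without an efficient algorithm. Diakonikolas et al. (2022) estimate sparse means in polynomial time with an additive $t$, using coordinatewise fourth moments and order $(k^*)^2\log p$ samples. Cherapanamjeri et al. (2020) estimate means in general norms in time polynomial in $1/\delta$, which is the budget of Corollary 1(i). We know of no earlier bound of the form (2) for Lipschitz losses under second moments.

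## 3 Framework of study

**Assumption 1 (Lipschitz loss).** For every $y$, the function $f(\cdot;y)$ is nonnegative, convex and $L$-Lipschitz.

The hinge, logistic and quantile losses satisfy this with $L=1$.

**Assumption 2 (Second moments within groups).** For every group $g$ and every unit vector $v\in\mathbb R^{d_g}$, $\mathbb E\langle x_g,v\rangle^2\le M^2$.

For L1 and Slope this says only that $\mathbb Ex_j^2\le M^2$ for all $j$. Let $\Sigma=\mathbb Exx^\top$ and $\|h\|_\Sigma^2=h^\top\Sigma h$. For a tuning parameter $\nu\ge0$, define
$$\sigma=\nu\sqrt{s^*}+\sup_{\|h\|_2=1}\Big(\|h\|_\Sigma-\nu\sum_g\|h_g\|_2\Big)_+.\tag{3}$$
The choice $\nu=0$ gives $\sigma^2=\|\Sigma\|_{\rm op}$. By Minkowski's inequality, the choice $\nu=M$ gives $\sigma^2=M^2s^*$.

**Splitting.** Suppose that $n\ge128t$ and fix an integer $1\le J\le16t$. Put
$$K=2\lceil16t/J\rceil,\qquad T=JK,\qquad b=\lfloor n/(2T)\rfloor,\qquad N=Kb,$$
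so that $32t\le T\le64t$. Form $T$ training blocks and $T$ validation blocks, all disjoint and of size $b$. Arrange the training blocks in $J$ *batches* of $K$ blocks each. A *half-batch* is a union $I$ of $K/2$ blocks from one batch, so $|I|=N/2$.

**Regularization.** Let $\|\beta\|_{(1)}\ge\dots\ge\|\beta\|_{(G)}$ be the ordered group norms $\|\beta_g\|_2$, and set
$$\Omega(\beta)=\frac{LM}{\sqrt N}\Big(\sum_g\sqrt{d_g}\,\|\beta_g\|_2+\sum_j\lambda_j\|\beta\|_{(j)}\Big)+\frac{L\nu}{\sqrt b}\sum_g\|\beta_g\|_2 .$$
All results hold for both of the following choices.

- With $\lambda_j=\sqrt{\ell_{s^*}}$ for all $j$, $\Omega$ is an L1 norm or a weighted Group L1-L2 norm.
- With $\lambda_j=\sqrt{\ell_j}$, $\Omega$ is a Slope norm or a variant of Group Slope (Brzyski et al., 2019). This choice does not use $s^*$.

**Weights.** Let $X_{I,g}$ be the submatrix of $X$ with rows in $I$ and columns in group $g$. Define $W_g(I)\ge0$ by the semidefinite program
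$$W_g(I)^2=\max\Big\{\operatorname{tr}\big(X_{I,g}X_{I,g}^\top Z\big)-100NM^2\operatorname{tr}Z:\ Z\succeq0,\ Z_{ii}\le1\ \text{for all }i\Big\}.\tag{4}$$
The weight vanishes when $\|X_{I,g}\|_{\rm op}\le10M\sqrt N$, so it acts only on groups with unusually large entries.

**The estimator.** Fix $\alpha\ge\alpha_0:=3\cdot10^5$; we have not optimized constants. Each half-batch $I$ yields a *candidate*
$$\hat\beta_I\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\ \frac2N\sum_{i\in I}f(\langle x_i,\beta\rangle;y_i)+\alpha\,\Omega(\beta)+\frac{2L}N\sum_gW_g(I)\|\beta_g\|_2 .\tag{5}$$
Let $\mathrm{MOM}(\beta,\beta')$ be a median, over the validation blocks, of the block averages of $f(\langle x_i,\beta\rangle;y_i)-f(\langle x_i,\beta'\rangle;y_i)$. We apply the minmax criterion of Chinot, Lecué and Lerasle (2020), with $\beta$ and $\beta'$ ranging over the candidates only:
$$\hat\beta\in\operatorname*{argmin}_\beta\max_{\beta'}\mathcal S(\beta,\beta'),\qquad\mathcal S(\beta,\beta')=\mathrm{MOM}(\beta,\beta')+\alpha\Omega(\beta)-\alpha\Omega(\beta').\tag{6}$$

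The last two assumptions concern the excess risk $\mathcal E(h)=\mathcal L(\beta^*+h)-\mathcal L(\beta^*)$. Define
$$\Lambda=LM\sqrt{\frac{D^*}N}+\frac{L\sigma}{\sqrt b},\qquad\mathcal C=\{h:\Omega(h)\le16\Lambda\|h\|_2\}.$$

**Assumption 3 (Restricted curvature).** There are $\kappa,r^*>0$ such that $\mathcal E(h)\ge\kappa\|h\|_2^2$ for all $h\in\mathcal C$ with $\|h\|_2\le r^*$.

**Assumption 4 (Growth condition).** $\kappa r^*\ge16\alpha\Lambda$.

These play the role of the restricted eigenvalue and growth conditions of Dedieu (2019), and do not require differentiability. For L1 with $\nu=M$, the cone lies in $\{\|h\|_1\le16\sqrt{k^*}\|h\|_2\}$, which is the cone of Bellec, Lecué and Tsybakov (2018) with a larger constant. With $\nu=0$ the cone has the same form while the first term of $\Lambda$ dominates, and widens in proportion otherwise.

Assumption 3 needs no higher moments. For instance, let $\phi_x(u)=\mathbb E[f(\langle x,\beta^*\rangle+u;y)-f(\langle x,\beta^*\rangle;y)\mid x]$. Suppose that $\phi_x\ge0$ almost surely, that $\phi_x(u)\ge cu^2$ for $|u|\le u_0$ when $x$ lies in a set $E$, and that
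$$\mathbb P\big(x\in E,\ |\langle x,h\rangle|\ge a\|h\|_2\big)\ge\pi_0\qquad\text{for all }h\in\mathcal C.\tag{7}$$
Since $\phi_x$ is monotone on each half-line, Assumption 3 holds with $\kappa=c\pi_0a^2$ and $r^*=u_0/a$. This covers the logistic model, with $E=\{|\langle x,\beta^*\rangle|\le R\}$, and quantile regression with a conditional density bounded below near the quantile.

## 4 Statistical analysis

Throughout, set
$$r=\frac{16\alpha\Lambda}\kappa,\qquad\rho=\alpha\Lambda r,\qquad Q(h)=\mathcal E(h)+\alpha\Omega(h),\qquad\|h\|_*=\sum_g\sqrt{d_g}\|h_g\|_2+\sum_j\sqrt{\ell_j}\|h\|_{(j)}.$$

### 4.1 Cone conditions

The first result is deterministic. Its last inequality combines the curvature inside the cone with the size of the penalty outside it.

**Theorem 1.** Under Assumptions 1 and 2, every $h\in\mathbb R^p$ satisfies
$$\Omega(\beta^*+h)-\Omega(\beta^*)\ge\Omega(h)-4\Lambda\|h\|_2,\tag{8}$$
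$$\frac{LM}{\sqrt N}\|h\|_*+\frac L{\sqrt b}\|h\|_\Sigma\le\Omega(h)+2\Lambda\|h\|_2.\tag{9}$$
If Assumptions 3 and 4 also hold, then
$$\alpha\Lambda\|h\|_2\le\max\{\rho,\ Q(h)/16\}.\tag{10}$$

See Appendix B for the proof.

### 4.2 Restricted strong convexity conditions

Let $\mathcal H=\{h:\|h\|_2\le r,\ \Omega(h)\le16\Lambda r\}$ and $F_h(x,y)=f(\langle x,\beta^*+h\rangle;y)-f(\langle x,\beta^*\rangle;y)$. Call a batch *stable* if each of its half-batches $I$ satisfies
$$\frac2N\sum_{i\in I}F_h(x_i,y_i)\ge\mathcal E(h)-\frac{2L}N\sum_gW_g(I)\|h_g\|_2-\alpha_0\Lambda r\qquad\text{for all }h\in\mathcal H,\tag{11}$$
$$\frac{4L}N\Big(\sum_{g\in S^*}W_g(I)^2\Big)^{1/2}\le\alpha_0\Lambda.\tag{12}$$

**Theorem 2.** Under Assumptions 1 and 2, a batch is stable with probability at least $3/4$.

The random tolerance in (11) can be very large on inactive groups, but it equals the extra penalty in (5). Inequality (12) says that this penalty is small on the active groups. The proof, in Appendix C, clips each projection $\langle x_g,h_g\rangle$ at a level that depends on the size of the group and on the rank of $\|h_g\|_2$. The clipping is used only in the analysis.

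Stability involves all half-batches at once. This allows us to pass from constant probability to high probability (Appendix D).

**Theorem 3.** Under Assumptions 1–4, with probability at least $1-3\delta/4$, some candidate satisfies $Q(\hat\beta_I-\beta^*)\le16\rho$.

**Connection with prior work:** Stability under removal of data is central to robust mean estimation (Diakonikolas, Kane and Pensia, 2020). Cherapanamjeri and Lee (2024) showed that robustness with constant probability implies a high-probability guarantee. The isoperimetric step in Theorem 3 follows that principle.

### 4.3 Upper bounds for coefficients estimation

**Theorem 4.** Let $n\ge128t$, $1\le J\le16t$, $\nu\ge0$ and $\alpha\ge\alpha_0$. Under Assumptions 1–4, with probability at least $1-\delta$, the estimator (6) satisfies
$$\|\hat\beta-\beta^*\|_2\le\frac{104\,\alpha\Lambda}\kappa\lesssim\frac{\alpha L}\kappa\left(M\sqrt{\frac{J\,(m^*+s^*\log(eG/s^*))}n}+\sigma\sqrt{\frac{\log(4/\delta)}n}\right)$$
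and $\mathcal L(\hat\beta)-\mathcal L(\beta^*)\le1664\,\alpha^2\Lambda^2/\kappa$. There are at most $4J(4/\delta)^{23/J}$ candidates.

**Corollary 1.** Take $\alpha=\alpha_0$ in Theorem 4.

(i) For fixed $J$, the bound (2) holds with a constant proportional to $J$, and there are $O(\delta^{-23/J})$ candidates. For example, $J=23$ gives at most $368/\delta$ candidates.

(ii) For $J=\lceil12t/\log(ep)\rceil$, there are at most $n(ep)^2$ candidates, and (2) holds whenever $t\lesssim\log(ep)$.

(iii) Take $J$ as in (ii) and $\nu=M$. If $m^*\le s^*\log(ep)$, then (2) holds with $\sigma^2=M^2s^*$ for every admissible $\delta$. In particular, the L1 and Slope estimators satisfy
$$\|\hat\beta-\beta^*\|_2^2\lesssim\frac{L^2M^2}{\kappa^2}\,\frac{k^*\big(\log(ep/k^*)+\log(4/\delta)\big)}n .$$

Both results are proved in Appendix E.

**Discussion for L1 and Slope:** Part (iii) replaces the product of logarithms in (1) by their sum, and $A^2$ by $\max_j\mathbb Ex_j^2$. If $\|\Sigma\|_{\rm op}\lesssim M^2$, part (i) with $\nu=0$ gives the Gaussian rate $(k^*\log(ep/k^*)+t)/n$. The Slope version uses $L$, $M$ and $\delta$, but none of $k^*$, $\sigma$, $\kappa$ or $\|\beta^*\|_1$.

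**Discussion for Group L1-L2:** The three costs $m^*$, $s^*\log(eG/s^*)$ and $t$ add up, whatever the group sizes. With the sorted weights, neither $s^*$ nor $m^*$ has to be known.

**Discussion of the computational cost:** Each candidate requires the $G$ programs (4) and one program (5), all convex and of polynomial size. When $t\gg\log p$ and (iii) does not apply, we reach (2) only with a number of programs that is superpolynomial in $p$. We do not know whether this can be avoided.

### 4.4 Lower bounds

Consider the absolute loss $f(u;y)=|u-y|$ and $G$ groups of equal size. Fix $M,\kappa>0$, $s^*\le G$ and $\sigma_0\in[M,\infty]$. Let $\mathcal P$ be the class of distributions such that:

- Assumption 2 holds and $\|\Sigma\|_{\rm op}\le\sigma_0^2$;
- $\beta^*$ has at most $s^*$ active groups;
- $\mathcal E(h)\ge\kappa\|h\|_2^2$ for all $h$ with $\|h\|_2\le M/(60\kappa)$.

Put $\bar\sigma=\min\{\sigma_0,M\sqrt{s^*}\}$.

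**Theorem 5.** (i) Let $\delta\le1/16$ and $n\ge(\bar\sigma/M)^2t$. For every estimator $\tilde\beta$ there is a distribution in $\mathcal P$ under which, with probability greater than $\delta$,
$$\|\tilde\beta-\beta^*\|_2^2\gtrsim\frac{M^2D^*+\bar\sigma^2t}{\kappa^2n}.$$

(ii) Let $p=1$, and replace the moment conditions by $\mathbb E|x|^q\le M^q$ with $1<q<2$. If $n^{1-1/q}\ge2$, then every estimator has error $\gtrsim(M/\kappa)\,n^{1/q-1}$ with probability at least $1/4$ under some distribution of the class.

Corollary 1(i), with $\nu=0$ or $\nu=M$, applies to all of $\mathcal P$ once $n$ exceeds a constant multiple of $D^*+(\bar\sigma/M)^2t$. Hence (2) is the minimax rate in that range. Taking $\sigma_0=\infty$ shows that the term $k^*\log(1/\delta)$ in Corollary 1(iii) is necessary.

The next result explains the weights (4). It adapts the spiky-column example of Lecué and Mendelson (2017).

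**Proposition 1.** Let $q\ge2$, $n\ge3$ and $p\ge1+2n^{2q}\log(2n)$. There is a distribution with $\mathbb E|x_j|^q\le2$ and $\|\Sigma\|_{\rm op}\le2$ for which the absolute loss has $\beta^*=e_1$ and satisfies Assumption 3 with absolute constants, and for which the following holds with probability at least $1/2$. For all $0<\mu_p\le\dots\le\mu_1<(n-1)\mu_p$, every minimizer of the empirical loss plus $\sum_j\mu_j|\beta|_{(j)}$ has $\beta_1=0$. The same is true under an L1-ball constraint.

For large $n$ and $p$ polynomial in $n$, this covers L1 and Slope with any regularization parameter. Both results are proved in Appendix F.

## 5 Connection with least-squares

Consider the linear model $y=\langle x,\beta^*\rangle+\xi$. Suppose that, given $x$, the noise is symmetric and $\mathbb P(|\xi|\le\varsigma\mid x)\ge1/2$. Let $\psi(z)=\max(-1,\min(z,1))$, and use the Huber loss $f(u;y)=\int_0^{u-y}\psi(z/(2\varsigma))\,dz$, for which $L=1$.

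Symmetry gives $\phi_x'(0)=0$. For almost every $|u|<\varsigma$ we have $\phi_x''(u)=\mathbb P(|u-\xi|<2\varsigma\mid x)/(2\varsigma)\ge1/(4\varsigma)$. So the criterion around (7) applies with $E=\mathbb R^p$, $c=1/(8\varsigma)$ and $u_0=\varsigma$, and Corollary 1(i) yields the following.

**Corollary 2.** Take $J=23$, $\alpha=\alpha_0$ and $n\ge128t$. Suppose that Assumption 2 and (7) hold, and that $128\alpha_0\Lambda\le\pi_0a$. With probability at least $1-\delta$,
$$\|\hat\beta-\beta^*\|_2^2\lesssim\frac{\varsigma^2}{\pi_0^2a^4}\,\frac{M^2D^*+\sigma^2t}n .$$

The Gaussian rates of Lasso and Group Lasso are thus attainable with two moments on the features and none on the noise.

**Summary.** The table compares the orders of $n\kappa^2L^{-2}\|\hat\beta-\beta^*\|_2^2$.

| Result | Regularization | Features | Programs | Bound |
|---|---|---|---|---|
| Dedieu (2019) | L1, Slope | bounded | one | $A^2k^*\log(p/k^*)\,t$ |
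| Dedieu (2019) | Group | bounded | one | $A^2(s^*\log(G/s^*)\,t+\gamma m^*)$ |
| Corollary 1(iii) | L1, Slope | two moments | $\mathrm{poly}(n,p)$ | $M^2k^*(\log(ep/k^*)+t)$ |
| Corollary 1(i) | all three | two moments | $O(G\delta^{-\varepsilon})$ | $M^2(m^*+s^*\log(eG/s^*))+\sigma^2t$ |

The counts in the last two rows include the programs (4).

## Appendix A. Useful properties of finite-variance features

In Appendices A–E we normalize $L=M=1$ by rescaling $f$, $x$ and $\beta$. The variables $\epsilon_i$ are independent random signs, and $\psi$ is the clipping function of Section 5.

### A.1 Preliminary results

We use symmetrization and three standard facts.

**Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12 and its proof). Let $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$, and let $a$ range over a bounded set. Then $\mathbb E\sup_a\sum_i\epsilon_i\varphi_i(a_i)\le\mathbb E\sup_a\sum_i\epsilon_ia_i$, and $\mathbb E\sup_a|\sum_i\epsilon_i\varphi_i(a_i)|^2\le4\,\mathbb E\sup_a|\sum_i\epsilon_ia_i|^2$.

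**Bousquet's inequality** (Bousquet, 2002). Let $Y=\sup_\varphi\sum_{i\le N}\varphi(z_i)$, where the $z_i$ are i.i.d. and the functions are centered, with $|\varphi|\le1$ and $N\operatorname{Var}\varphi\le v$. With probability at least $1-e^{-z}$,
$$Y\le\mathbb EY+\sqrt{2z(v+2\mathbb EY)}+z/3\le2\mathbb EY+v/2+4z/3 .$$

**Concentration in Hamming distance** (McDiarmid, 1998). If $\omega$ has $T$ independent coordinates, then $\mathbb P(\omega\in\mathcal A)\,\mathbb P(d_H(\omega,\mathcal A)\ge u)\le e^{-u^2/(2T)}$.

### A.2 A bound for clipped projections

Fix a batch $\mathcal B$, whose observations we index by $1,\dots,N$. For an integer $u\ge d_g$, put $\tau_u=\sqrt{N/u}$ and
$$\zeta_g(u)=\sup_{\|v\|_2=1}\sum_i\epsilon_i\,\psi\Big(\frac{\langle x_{i,g},v\rangle}{\tau_u}\Big),\qquad\eta_g(u)=\sup_{\|v\|_2=1}\sum_i\psi^2\Big(\frac{\langle x_{i,g},v\rangle}{\tau_u}\Big).$$
For every unit $v$, at most $\eta_g(u)$ indices satisfy $|\langle x_{i,g},v\rangle|>\tau_u$.

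**Lemma 1.** There is a random variable $U_g\ge0$ with $\mathbb P(U_g>w)\le e^{-w}$ for all $w\ge0$, such that
$$\max\{\zeta_g(u),\eta_g(u)\}\le13(u+U_g)\qquad\text{for all integers }u\ge d_g .$$

*Proof.* Assumption 2 gives
$$\mathbb E\Big\|\sum_i\epsilon_ix_{i,g}\Big\|_2^2\le Nd_g,\tag{13}$$
and $N\,\mathbb E\psi^2(\langle x_g,v\rangle/\tau_u)\le u$ for every unit $v$. By contraction, $\mathbb E\zeta_g(u)\le\sqrt{Nd_g}/\tau_u\le u$. Since $\psi^2$ is 2-Lipschitz, symmetrization and contraction show that the centered version of the process in $\eta_g(u)$ has expected supremum at most $4u$.

Both processes have variance at most $u$. By Bousquet's inequality, each of $\zeta_g(u)$ and $\eta_g(u)$ exceeds $9.5u+4z/3$ with probability at most $e^{-z}$. For $z=2u+w$ this threshold is at most $13(u+w)$. Hence
$$U_g=\sup_{u\ge d_g}\big(\max\{\zeta_g(u),\eta_g(u)\}/13-u\big)_+$$
satisfies $\mathbb P(U_g>w)\le2\sum_{u\ge1}e^{-2u-w}\le e^{-w}$. ∎

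Given $h$, list the groups as $g_1,\dots,g_G$ by decreasing $\|h_g\|_2$, breaking ties by index. Define the levels $u_{g_j}=d_{g_j}+\lfloor\ell_j\rfloor$. They depend on $h$ but not on the data. Let $\Theta=G^{-1}\sum_ge^{U_g/2}$, so that $\Theta\ge1$ and $\mathbb E\Theta\le2$.

**Lemma 2.** For every $h$,
$$\sum_g\sqrt{u_g}\,\|h_g\|_2\le\|h\|_*,\qquad\sum_g\tau_{u_g}(u_g+U_g)\|h_g\|_2\le5\Theta\sqrt N\,\|h\|_* .$$

*Proof.* The first bound follows from $\sqrt{u_{g_j}}\le\sqrt{d_{g_j}}+\sqrt{\ell_j}$.

The $j$-th largest of the $U_g$ is at most $2\log(\Theta G/j)\le2\Theta\ell_j$. Since $j!\ge(j/e)^j$,
$$\sum_{i\le j}\ell_i\le j(\ell_j+1)\le2j\ell_j.\tag{14}$$
For $i\le j$ we have $u_{g_i}\ge\ell_i\ge\ell_j$. Therefore
$$\sum_{i\le j}\frac{U_{g_i}}{\sqrt{u_{g_i}}}\le4\Theta j\sqrt{\ell_j}\le4\Theta\sum_{i\le j}\sqrt{\ell_i}\qquad\text{for every }j.$$
Summation by parts against the nonincreasing sequence $\|h\|_{(j)}$ gives $\sum_g\|h_g\|_2U_g/\sqrt{u_g}\le4\Theta\|h\|_*$. To conclude, note that $\tau_u(u+U)=\sqrt N(\sqrt u+U/\sqrt u)$. ∎

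### A.3 Properties of the weights

**Lemma 3.** Let $I\subset\mathcal B$.

(a) For all $a\in[-1,1]^I$, $\|X_{I,g}^\top a\|_2\le W_g(I)+10\sqrt N\|a\|_2$.

(b) $W_g(I)\le W_g(\mathcal B)$.

(c) $\mathbb EW_g(\mathcal B)^2\le22000\,Nd_g$.

*Proof.* For (a), take $Z=aa^\top$ in (4). For (b), pad a feasible $Z$ with zeros.

For (c), we drop the index $g$. Let $\bar u=\max\{d,\lceil U\rceil\}$, so that $\eta(\bar u)\le26\bar u$, and set
$$V=\sup_{\|v\|_2=1}\sum_i\big(|\langle x_i,v\rangle|-\tau_{\bar u}\big)_+ .$$
For a unit $v$, the vector $(\langle x_i,v\rangle)_i$ clipped at $\tau_{\bar u}$ has squared norm at most $\tau_{\bar u}^2\,\eta(\bar u)\le26N$. Thus, for all $a\in[0,1]^N$ and $w\in\mathbb R^d$,
$$\sum_ia_i|\langle x_i,w\rangle|\le\|w\|_2\big(V+\sqrt{26N}\,\|a\|_2\big).\tag{15}$$

We now use the Gaussian averaging behind the little Grothendieck inequality (see Nesterov, 1998). Let $Z=BB^\top$ be feasible, let $B_i$ be the rows of $B$, and put $a_i=\|B_i\|_2\le1$. There is a matrix $R$ with $\|R\|_F=1$ such that $\|X_{\mathcal B}^\top B\|_F=\sum_i\langle B_i,R^\top x_i\rangle$. Let $\gamma$ be a standard Gaussian vector. By (15) and $\mathbb E\|R\gamma\|_2\le1$,
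$$\|X_{\mathcal B}^\top B\|_F\le\sum_ia_i\|R^\top x_i\|_2=\sqrt{\frac\pi2}\,\mathbb E_\gamma\sum_ia_i|\langle x_i,R\gamma\rangle|\le\sqrt{\frac\pi2}\big(V+\sqrt{26N\operatorname{tr}Z}\big).$$
Squaring gives $\operatorname{tr}(X_{\mathcal B}X_{\mathcal B}^\top Z)\le\pi V^2+26\pi N\operatorname{tr}Z$. Since $26\pi<100$, we obtain $W(\mathcal B)^2\le\pi V^2$.

It remains to bound $V$. From $(|z|-\tau_{\bar u})_+\le(|z|-\tau_d)_++\tau_d\mathbf 1\{|z|>\tau_{\bar u}\}$ we get
$$V\le\sup_{\|v\|_2=1}\sum_i\big(|\langle x_i,v\rangle|-\tau_d\big)_++26\,\tau_d\,\bar u .$$
As $(|z|-\tau)_+\le z^2/\tau$, each sum on the right has mean at most $N/\tau_d=\sqrt{Nd}$. By symmetrization, contraction and (13), the supremum of the centered sums has $L_2$ norm at most $4\sqrt{Nd}$. Finally, $\bar u\le d+U$ has $L_2$ norm at most $3d$. Hence $\mathbb EV^2\le83^2Nd$, and $83^2\pi<22000$. ∎

## Appendix B. Proof of Theorem 1

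**Proof of (8).** For any weights $c_g\ge0$, the triangle inequality gives
$$\sum_gc_g\big(\|\beta^*_g+h_g\|_2-\|\beta_g^*\|_2\big)\ge\sum_gc_g\|h_g\|_2-2\Big(\sum_{g\in S^*}c_g^2\Big)^{1/2}\|h\|_2.\tag{16}$$

For the sorted term we argue as in Bellec, Lecué and Tsybakov (2018). Assign $\lambda_1,\dots,\lambda_{s^*}$ to the groups of $S^*$ by decreasing $\|\beta_g^*\|_2$, and the remaining weights to the other groups by decreasing $\|h_g\|_2$. The sorted norm is the maximum over all assignments. Moreover, the $(j-s^*)$-th largest $\|h_g\|_2$ outside $S^*$ is at least $\|h\|_{(j)}$. So
$$\sum_j\lambda_j\big(\|\beta^*+h\|_{(j)}-\|\beta^*\|_{(j)}\big)\ge\sum_j\lambda_j\|h\|_{(j)}-2\sum_{j\le s^*}\lambda_j\|h\|_{(j)} .$$
By (14), the last sum is at most $\sqrt{2s^*\ell_{s^*}}\,\|h\|_2$ for both choices of $\lambda$. Adding the three parts of $\Omega$, the coefficient of $-\|h\|_2$ is at most
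$$2\Big(\frac{\sqrt{m^*}+\sqrt{2s^*\ell_{s^*}}}{\sqrt N}+\frac{\nu\sqrt{s^*}}{\sqrt b}\Big)\le4\Lambda .$$

**Proof of (9).** Both choices satisfy $\lambda_j\ge\sqrt{\ell_j}$ for $j>s^*$. Hence
$$\sum_j\sqrt{\ell_j}\|h\|_{(j)}\le\sum_j\lambda_j\|h\|_{(j)}+\sqrt{2s^*\ell_{s^*}}\,\|h\|_2 .$$
By (3), $\|h\|_\Sigma\le\sigma\|h\|_2+\nu\sum_g\|h_g\|_2$. These two bounds give (9).

**Proof of (10).** The claim is clear if $\|h\|_2\le r$. If $h\notin\mathcal C$, then $16\alpha\Lambda\|h\|_2\le\alpha\Omega(h)\le Q(h)$, because $\mathcal E\ge0$. If $h\in\mathcal C$ and $\|h\|_2>r$, then convexity and $r\le r^*$ give
$$Q(h)\ge\mathcal E(h)\ge\frac{\|h\|_2}r\,\mathcal E\Big(\frac{rh}{\|h\|_2}\Big)\ge\kappa r\|h\|_2=16\alpha\Lambda\|h\|_2 .\qquad∎$$

## Appendix C. Proof of Theorem 2

By Lemma 3(c) and Markov's inequality, $\sum_{g\in S^*}W_g(\mathcal B)^2\le176000\,Nm^*$ with probability at least $7/8$. Together with Lemma 3(b) and $\Lambda\ge\sqrt{m^*/N}$, this gives (12) for all $I$. We show that (11) also holds for all $I$ with probability at least $7/8$.

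Put $H=18N\Lambda r$. By (9), every $h\in\mathcal H$ satisfies
$$\sqrt N\|h\|_*\le H,\qquad N\|h\|_\Sigma/\sqrt b\le H.\tag{17}$$

**Step 1: clipping.** Write $h_g=\|h_g\|_2v_g$ with $v_g$ a unit vector, and let $u_g$ be the levels of Lemma 2. Define
$$c_h(x)=\sum_g\|h_g\|_2\,\tau_{u_g}\psi\Big(\frac{\langle x_g,v_g\rangle}{\tau_{u_g}}\Big),\qquad e_h(x)=\sum_g\|h_g\|_2\big(|\langle x_g,v_g\rangle|-\tau_{u_g}\big)_+,$$
$$\tilde F_h(x,y)=f(\langle x,\beta^*\rangle+c_h(x);y)-f(\langle x,\beta^*\rangle;y).$$
Then $|F_h-\tilde F_h|\le e_h$. By $(|z|-\tau)_+\le z^2/\tau$, Lemma 2 and (17),
$$N\,\mathbb Ee_h\le N\sum_g\|h_g\|_2/\tau_{u_g}\le\sqrt N\|h\|_*\le H.\tag{18}$$

**Step 2: the excess.** Fix $I$ and $g$. For $i\in I$, let $a_i$ be the sign of $\langle x_{i,g},v_g\rangle$ if its absolute value exceeds $\tau_{u_g}$, and let $a_i=0$ otherwise. By Lemma 1, $\|a\|_2^2\le13(u_g+U_g)$. Lemma 3(a) then gives
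$$\sum_{i\in I}\big(|\langle x_{i,g},v_g\rangle|-\tau_{u_g}\big)_+\le\|X_{I,g}^\top a\|_2\le W_g(I)+10\sqrt{13N(u_g+U_g)}\le W_g(I)+37\,\tau_{u_g}(u_g+U_g).$$
Sum over $g$ and use Lemma 2. Simultaneously for all $I$ and all $h\in\mathcal H$,
$$\sum_{i\in I}e_h(x_i)\le\sum_gW_g(I)\|h_g\|_2+185\,\Theta H.\tag{19}$$

**Step 3: the clipped process.** Let $\mathcal B_1,\dots,\mathcal B_K$ be the blocks of the batch, and put $\Delta_k(h)=\sum_{i\in\mathcal B_k}(\tilde F_h(x_i,y_i)-\mathbb E\tilde F_h)$. Since $\operatorname{Var}F_h\le\|h\|_\Sigma^2$, comparing $\tilde F_h$ with $F_h$ gives
$$\mathbb E|\Delta_k(h)|\le\sqrt b\,\|h\|_\Sigma+2b\,\mathbb Ee_h .$$
By (17) and (18), $\sum_k\mathbb E|\Delta_k(h)|\le3H$.

Let $\epsilon_k'$ be further independent signs. With suprema over $h\in\mathcal H$,
$$\begin{aligned}\mathbb E\sup_h\sum_k\big(|\Delta_k(h)|-\mathbb E|\Delta_k(h)|\big)&\le2\,\mathbb E\sup_h\sum_k\epsilon'_k\Delta_k(h)\\&\le4\,\mathbb E\sup_h\sum_i\epsilon_i\tilde F_h(x_i,y_i)\le4\,\mathbb E\sup_h\sum_i\epsilon_ic_h(x_i).\end{aligned}$$
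The first inequality is symmetrization and contraction over blocks. The second is symmetrization over observations, given $\epsilon'$. The third is contraction for the loss.

By Lemmas 1 and 2, $\sum_i\epsilon_ic_h(x_i)\le\sum_g\|h_g\|_2\tau_{u_g}\zeta_g(u_g)\le65\,\Theta H$. As $\mathbb E\Theta\le2$,
$$\mathbb E\sup_h\sum_k|\Delta_k(h)|\le523H.\tag{20}$$

**Step 4: conclusion.** Define
$$Y=\max_I\sup_{h\in\mathcal H}\Big\{\frac N2\mathcal E(h)-\sum_{i\in I}F_h(x_i,y_i)-\sum_gW_g(I)\|h_g\|_2\Big\}.$$
It is nonnegative because $0\in\mathcal H$. Each $I$ is a union of blocks, so (18) and (19) give
$$Y\le H+185\,\Theta H+\sup_h\sum_k|\Delta_k(h)| .$$
By (20), $\mathbb EY\le900H$. By Markov's inequality, with probability at least $7/8$ we have $2Y/N\le14400H/N=259200\,\Lambda r\le\alpha_0\Lambda r$. This is (11). ∎

## Appendix D. Proof of Theorem 3

**Step 1: conditions (11) and (12) give a good candidate.** Suppose that they hold for a half-batch $I$, and let $\Phi_I$ be the objective in (5). Take any $h$ with $Q(h)=16\rho$. Then $\|h\|_2\le r$ by (10), and $\Omega(h)\le16\Lambda r$, so $h\in\mathcal H$. By (11), (8), (16) with $c_g=2W_g(I)/N$, and (12),
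$$\Phi_I(\beta^*+h)-\Phi_I(\beta^*)\ge Q(h)-4\alpha\Lambda r-2\alpha_0\Lambda r\ge10\rho>0 .$$
On the other hand, convexity gives $\Phi_I\le\Phi_I(\beta^*)$ on the segment from $\beta^*$ to any minimizer $\hat\beta_I$. Along this segment, the continuous function $Q(\cdot-\beta^*)$ starts at $0$ and never equals $16\rho$. Hence $Q(\hat\beta_I-\beta^*)<16\rho$.

**Step 2: such a half-batch exists with high probability.** View the training data as a vector $\omega$ of $T$ independent blocks. By Theorem 2 and Markov's inequality, with probability at least $1/2$ there are at least $J/2$ stable batches. Let $\mathcal A$ be a compact set of configurations with this property and with $\mathbb P(\mathcal A)\ge1/3$. Then
$$\mathbb P\big(d_H(\omega,\mathcal A)\ge T/4\big)\le3e^{-T/32}\le3\delta/4 .$$

Outside this event, some $\omega'\in\mathcal A$ differs from $\omega$ in fewer than $T/4$ blocks. One of the stable batches of $\omega'$ contains fewer than $(T/4)/(J/2)=K/2$ of these blocks. It therefore has a half-batch $I$ on which $\omega$ and $\omega'$ agree. Conditions (11) and (12) for $I$ involve only the observations in $I$, so they hold for the actual data. Step 1 concludes the proof. ∎

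## Appendix E. Proofs of Theorem 4 and Corollary 1

There are at most $J2^K$ candidates. This number is at most $2^T$. Since $K\le32t/J+2$, it is also at most $4J(4/\delta)^{23/J}$. From $b\ge n/(4T)$ and $T\le64t$ we get
$$\Lambda\le2\sqrt{JD^*/n}+16\,\sigma\sqrt{t/n}.$$

Condition on the training data, and fix two candidates $\beta=\beta^*+h$ and $\beta'=\beta^*+h'$. By Chebyshev's inequality, a validation block average differs from $\mathcal E(h)-\mathcal E(h')$ by more than $16\|h-h'\|_\Sigma/\sqrt b$ with probability at most $1/256$. The probability that at least $T/2$ blocks do so is at most $2^T256^{-T/2}=8^{-T}$. There are at most $4^T$ pairs. So, with probability at least $1-2^{-T}\ge1-\delta/4$, all pairs satisfy
$$\big|\mathrm{MOM}(\beta,\beta')-\mathcal E(h)+\mathcal E(h')\big|\le\frac{16}{\sqrt b}\big(\|h\|_\Sigma+\|h'\|_\Sigma\big).$$

By (9), (10) and $\alpha\ge128$,
$$\frac{16}{\sqrt b}\|h\|_\Sigma\le16\,\Omega(h)+32\Lambda\|h\|_2\le\frac14Q(h)+\rho .$$
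By (8), (10) and the triangle inequality,
$$\frac34Q(h)-4\rho\le\mathcal E(h)+\alpha\Omega(\beta^*+h)-\alpha\Omega(\beta^*)\le Q(h).$$
The last three displays give
$$\frac12Q(h)-\frac54Q(h')-6\rho\le\mathcal S(\beta,\beta')\le\frac54Q(h)-\frac12Q(h')+6\rho.\tag{21}$$

With probability at least $1-\delta$, (21) holds for all pairs and Theorem 3 provides a candidate $\beta_0$ with $Q(\beta_0-\beta^*)\le16\rho$. Then, by (6),
$$\frac12Q(\hat\beta-\beta^*)-26\rho\le\mathcal S(\hat\beta,\beta_0)\le\max_{\beta'}\mathcal S(\beta_0,\beta')\le26\rho .$$
Thus $Q(\hat\beta-\beta^*)\le104\rho=1664\,\alpha^2\Lambda^2/\kappa$, which bounds the excess risk. By (10), $\|\hat\beta-\beta^*\|_2\le6.5\,r=104\,\alpha\Lambda/\kappa$. This proves Theorem 4.

Part (i) of the corollary is immediate. In (ii), $4J\le64t\le n$ and $(4/\delta)^{23/J}\le(ep)^2$, while $J\lesssim1$ if $t\lesssim\log(ep)$. In (iii), $D^*\le2s^*\log(ep)$, so $JD^*\le D^*+24s^*t$. ∎

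## Appendix F. Proofs of Theorem 5 and Proposition 1

**Proof of Theorem 5.** Normalize $M=1$. Put $a=1/(60\kappa)$ and $R(\beta)=\sqrt{2/\pi}\,(a^2+\|\beta\|_2^2)^{1/2}$. On the ball $\|\beta\|_2\le2a$, the eigenvalues of the Hessian of $R$ are at least $\sqrt{2/\pi}\,5^{-3/2}/a\ge1/(15a)$.

Let $P_\beta$ be the law under which $x\sim N(0,I_p)$ and $y-\langle x,\beta\rangle\sim N(0,a^2)$ is independent of $x$. Its risk is $R(\cdot-\beta)$ up to a constant. So $P_\beta\in\mathcal P$ whenever $\beta$ has at most $s^*$ active groups. For (i), it suffices to prove the bound with each of the two terms separately.

*The confidence term.* Let $w$ be the unit vector with one entry $1/\sqrt{s^*}$ in each of the first $s^*$ groups, and let $\theta=\sqrt{t/(8n)}$. Then $\theta\le\theta\bar\sigma\le1/2$. Define $P_\pm$ as the equal mixture of $P_0$ and the following law: $x=\bar\sigma w$, and $y=2a\bar\sigma$ with probability $(1\pm\theta)/2$, $y=-2a\bar\sigma$ otherwise.

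Then $\Sigma=(I_p+\bar\sigma^2ww^\top)/2$ satisfies both moment conditions, because $1\le\bar\sigma^2\le s^*$. On $\|\beta\|_2\le2a$, the risk is, up to a constant,
$$\tfrac12R(\beta)\mp\tfrac12\theta\bar\sigma\langle w,\beta\rangle .$$
Its gradient vanishes at $\pm zw$, where $\sqrt{2/\pi}\,z/\sqrt{a^2+z^2}=\theta\bar\sigma$. This equation gives $a\theta\bar\sigma\le z\le a$. By convexity, $\pm zw$ is the global minimizer. The Hessian bound gives $\mathcal E(h)\ge\|h\|_2^2/(60a)$ for $\|h\|_2\le a$. Hence $P_\pm\in\mathcal P$.

We have $\mathrm{KL}(P_+,P_-)=\frac\theta2\log\frac{1+\theta}{1-\theta}\le2\theta^2$. The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$. So, under one of the two laws, the error is at least $z$ with probability at least $\frac14e^{-t/4}$. This exceeds $\delta$ when $\delta\le1/16$. Finally, $z\gtrsim\bar\sigma\kappa^{-1}\sqrt{t/n}$.

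*The complexity term.* This is the classical Gaussian bound (compare Lounici et al., 2011). We may assume that $D^*$ exceeds a large absolute constant, since otherwise the confidence term dominates.

The Varshamov–Gilbert lemma and its sparse version (Massart, 2007, Lemmas 4.7 and 4.10) give two families of unit vectors with at most $s^*$ active groups and pairwise distances $\gtrsim1$. The first uses sign patterns on $s^*$ fixed groups and has log-cardinality $\gtrsim m^*$. The second, for $s^*\le G/4$, uses one coordinate in each of $s^*$ varying groups and has log-cardinality $\gtrsim s^*\ell_{s^*}$. If $s^*>G/4$, then $D^*\le4m^*$. So one family has log-cardinality $\gtrsim D^*$.

Scale this family by $ca\sqrt{D^*/n}$, with $c$ a small absolute constant. Since $\mathrm{KL}(P_\beta^n,P_{\beta'}^n)=n\|\beta-\beta'\|_2^2/(2a^2)\le2c^2D^*$, Fano's inequality gives an error $\gtrsim a\sqrt{D^*/n}$ with probability at least $1/2$.

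*Part (ii).* Let $P_\pm$ give mass $1/2$ to $P_0$, mass $1/(2n)$ to the point $(n^{1/q},\pm2an^{1/q})$, and the remaining mass to $(0,0)$. Then $\mathbb E|x|^q\le1$. The risk has the form above, with $n^{1/q-1}$ in place of $\theta\bar\sigma$. So the minimizers are $\pm z$ with $z\ge an^{1/q-1}$. The two samples can be coupled to coincide with probability $(1-1/(2n))^n\ge1/2$, which proves the claim. ∎

**Proof of Proposition 1.** Let $x_j=\epsilon_j\chi_j$, with all variables independent. Take $\chi_1=1$. For $j\ge2$, take $\chi_j=n^2$ with probability $n^{-2q}$ and $\chi_j=1$ otherwise. Let $y=x_1+\xi$, with $\xi$ an independent standard Gaussian variable.

The moment bounds are immediate. Conditionally on $\chi$, the Paley–Zygmund inequality gives (7) for all $h$, with $E=\mathbb R^p$, $a=1/\sqrt2$ and $\pi_0=1/12$. Also $\phi_x\ge0$, and $\phi_x(u)\ge u^2/5$ for $|u|\le1$. So Assumption 3 holds with absolute constants.

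A given column $j\ge2$ has its only large entry in row $i$ with probability at least $n^{-2q}/2$. By the condition on $p$ and a union bound, with probability at least $1/2$ every row has such a column. These $n$ columns form a square matrix $B$ with diagonal entries $\pm n^2$ and other entries $\pm1$. Thus $\|Bw\|_1\ge(n^2-n)\|w\|_1$ for all $w$. Hence there is $w\in\mathbb R^p$ with $Xw=Xe_1$ and $\|w\|_1\le1/(n-1)$.

Suppose that $\beta_1\ne0$. Replacing $\beta$ by $\beta-\beta_1e_1+\beta_1w$ preserves all fitted values and does not increase the L1 norm. It changes the penalty by at most $|\beta_1|(\mu_1/(n-1)-\mu_p)<0$. So $\beta$ is not a minimizer. ∎
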